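\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{{\sf OPT}}
\newcommand{\smst}{{\sf SMST}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tab}{{\sf Table}}
\newcommand{\Fill}{{\sf Fill}}
\newcommand{\Solve}{{\sf Solve}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{An Efficient Approximation Scheme for Stackelberg Spanning Tree Pricing on Planar and Bounded Genus Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
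A seller owns some of the edges of a network, and the other edges are on offer at fixed costs. She posts a price on each of her edges. A buyer then purchases a minimum spanning tree, breaking ties in her favor. The seller wants to maximize what she is paid.

This is the {\em Stackelberg minimum spanning tree} (\smst) problem. It is {\sf APX}-hard in general, {\sf NP}-hard on planar graphs, and polynomial on graphs of bounded treewidth. Whether it has a {\sf PTAS} on planar graphs was left open by Cardinal et al.\ and by Chalermsook et al.

We show that it does. For every fixed $g$, we give a deterministic algorithm that collects a $1-\epsilon$ fraction of the optimal revenue on graphs of orientable genus at most $g$. Its running time is $2^{\poly(1/\epsilon)}$ times a polynomial in the input size. There is no restriction on the number or the range of the fixed costs.
\end{abstract}

\section{Introduction}

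A seller competes for the business of a buyer who must connect the vertices of a multigraph $G=(V,E)$. Each edge is red or blue. A red edge $r$ belongs to the competition and has a fixed rational cost $c(r)\geq 0$, and the red edges alone connect $V$. The seller chooses a price $p(e)\geq 0$ for every blue edge $e$. The buyer then purchases a minimum spanning tree $M$, preferring blue edges to red edges of the same weight. The seller's objective is to maximize
\[
\sum_{e\in M,\ e\text{ blue}} p(e).
\]
We write $\opt$ for the maximum.

Cardinal et al.~\cite{CDF11} introduced this {\em Stackelberg minimum spanning tree} (\smst) problem. They proved that it is {\sf APX}-hard. They also showed that one common price for all blue edges gives the ratio $\min\{k,1+\ln b,1+\ln W\}$, where $k$ is the number of distinct red costs, $b$ is the number of blue edges, and $W$ is the largest ratio between red costs. Briest, Hoefer and Krysta~\cite{BHK12} obtained a logarithmic ratio for a wider class of Stackelberg games.

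For restricted graph classes, Cardinal et al.~\cite{CDF13} proved that \smst{} is {\sf NP}-hard on planar graphs and solvable in polynomial time on graphs of bounded treewidth. For many problems, an algorithm for bounded treewidth leads to a {\sf PTAS} on planar graphs through Baker's technique~\cite{Bak94}. Chalermsook, Kintali, Lipton and Nanongkai~\cite{CKLN12} carried out this program for graph vertex pricing, on planar and bounded genus graphs, and pointed out that the corresponding question for \smst{} was unresolved. To our knowledge, not even a constant ratio was known to be achievable in polynomial time on planar graphs.

\subsection{Our Results}

\paragraph{Planar and bounded genus graphs:} We answer the question with an efficient approximation scheme. Throughout, genus means orientable genus.

\begin{theorem}\label{thm:main}
For every fixed $g\geq 0$ there is a deterministic algorithm that, given $\epsilon>0$ and an \smst{} instance on a graph of genus at most $g$, finds prices with revenue at least $(1-\epsilon)\opt$. On an input of $N$ bits it runs in time $2^{\poly(1/\epsilon)}\poly(N)$.
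\end{theorem}

\paragraph{Obstacles to Baker's technique:} In graph vertex pricing any edge can be discarded at the expense of its own revenue. In \smst{} it is safe to delete a blue edge or to contract a red edge, but the two opposite operations can change the optimum drastically. A layer of the graph therefore cannot simply be deleted or contracted. Moreover, prices range over logarithmically many scales, and the scales interact: selling one edge at a high price rules out all cheaper sales across an entire cut. We cannot afford to lose $\epsilon\,\opt$ at each scale.

\paragraph{Techniques:} We describe a solution by a family of cuts, one for each edge sold. The proof has three ingredients.
\begin{enumerate}
\item Using only the two safe operations, we obtain a recursive decomposition of polylogarithmic width. Inside a suitable cluster, the decisions about one band of prices then concern a graph of polylogarithmic size.
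\item A linear program assigns lengths to the blue edges. With these lengths, each cut of a near-optimal solution is a union of $O(1/\epsilon^2)$ dual paths from a short list. This keeps the number of states of a dynamic program small.
\item Each band is solved by a recursion on balanced separators. The separators are routed so that they disturb only a few clusters of the next band. The loss in all cheaper bands can then be charged to the revenue of the current band, so errors do not accumulate.
\end{enumerate}

Several ideas are borrowed. Recursion on guessed cheap separators is due to Adamaszek and Wiese~\cite{AW13}. Building such separators from a sample of the optimal solution follows Har-Peled~\cite{Har14} and Pilipczuk, van Leeuwen and Wiese~\cite{PLW20}. Describing a short cycle by a few unique short paths appears in Subramanian~\cite{Sub95}. We also use the tour of a spanning tree in an embedded graph (see~\cite{Ber08}), iterative reweighting as in~\cite{Cla95}, and shifting as in~\cite{Bak94}.

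\paragraph{Organization:} Section~\ref{sec:prelim} restates the problem in terms of cuts. Sections~\ref{sec:width}, \ref{sec:simple} and~\ref{sec:sep} supply the decomposition, the structure of the cuts, and the separators. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conventions:} Hidden constants may depend on $g$ but not on $\epsilon$. We assume that $t=1/\epsilon$ is an integer larger than $10$, and we aim for revenue $(1-10\epsilon)\opt$. Let $m\geq 2$ bound the number of edges, and put $\lambda=t\lceil\log_2 m\rceil$. The set of red edges is $R$, and the largest red cost is $c_{\max}$. Instances with $c_{\max}=0$ are trivial. The {\em cut} $\delta(X)$ consists of the edges with exactly one end in $X$.

\paragraph{Sales and plans:} A {\em sale} is a triple $(X,e,p)$ in which $X\subseteq V$, the edge $e\in\delta(X)$ is blue, $p>0$, and every red edge of $\delta(X)$ costs at least $p$. A set of sales is a {\em plan} if any two distinct members $(X,e,p)$ and $(X',e',p')$ satisfy
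\[
p'\leq p\quad\Longrightarrow\quad e'\notin\delta(X).
\]
The plan is {\em strict} if $e'\notin\delta(X)$ holds regardless of the prices. The value $\val(\cdot)$ of a set of sales is the sum of its prices. A sale {\em lies in} a vertex set $Q$ if $Q$ contains $X$ and both ends of $e$.

\begin{lemma}\label{lem:plan}
Every plan yields prices whose revenue is at least its value. Conversely, there are a spanning tree $M$ and a strict plan of value $\opt$ whose edges belong to $M$ and whose cuts are the fundamental cuts of these edges.
\end{lemma}
\begin{proof}
Distinct sales of a plan have distinct edges. For each sale $(X,e,p)$ give $e$ the price $p$, and price all other blue edges above $c_{\max}$. Then $e$ is the buyer's unique favorite edge in $\delta(X)$, so it is bought.

Conversely, fix any prices and let $M$ be the buyer's tree. Each edge of $M$ has minimum weight in its fundamental cut. So the blue edges of $M$ with positive price give a strict plan whose value is the revenue. Raise each price to the least red cost in its cut. Only finitely many plans arise in this way, and by the first part the best of them has value $\opt$.
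\end{proof}

\begin{lemma}\label{lem:minor}
Fix a strict plan of value $\opt$. Let $G'$ be obtained by deleting some blue edges and contracting some red edges. Every plan of $G'$ gives a plan of $G$ with the same value. Moreover, $\opt(G)-\opt(G')$ is at most the total price of the deleted edges in the fixed plan plus the total cost of the contracted edges.
\end{lemma}
\begin{proof}
A cut of $G'$ extends to a cut of $G$ with the same red edges, which proves the first statement. For the second, drop the sales of deleted edges, and contract the red edges one at a time. Suppose that the next edge $r$ belongs to some cut of the current plan. Among the sales whose cuts contain $r$, let $(X_0,e_0,p_0)$ have the largest price. Drop it, which loses $p_0\leq c(r)$. In each of the others replace $X$ by $X\triangle X_0$. The new cut $\delta(X)\triangle\delta(X_0)$ avoids $r$, contains no red edge cheaper than the price of its sale, and contains the edge of this sale but of no other remaining sale. So we again have a strict plan.
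\end{proof}

\paragraph{Normal instances:} An instance is {\em normal} if $R$ is a spanning tree and every nonempty cut contains a blue edge or a red edge of cost zero. We may assume this. First, deleting the red edges outside a minimum red spanning tree does not change the least red cost in any cut. Second, if a nonempty cut $\delta(X_0)$ is entirely red, we can contract its cheapest edge $r$ at no loss: in every sale with $r\in\delta(X)$, replace $X$ by $X\triangle X_0$.

In a normal instance, pricing all blue edges at the $i$-th largest red cost, if it is positive, sells at least $i$ of them. This gives the single-price bounds (cf.~\cite{CDF11})
\begin{equation}\label{eq:single}
c_{\max}\leq\opt\qquad\text{and}\qquad c(R)\leq(1+\ln m)\,\opt .
\end{equation}

\paragraph{Embedded graphs:} An embedding of a connected graph is given by a cyclic order of the edge ends at each vertex, so each face is bounded by one closed walk. For fixed $g$, an embedding of genus at most $g$ can be found in polynomial time~\cite{Moh99}. We identify the edges of $G$ with those of its dual $G^*$. An edge set is {\em even} in a graph if it has even degree at every vertex. The even sets form a vector space over $\mathbb{F}_2$, whose dimension is the {\em cycle rank}. We use the following standard facts about graphs of genus at most $g$.
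\begin{enumerate}
\item[(E1)] The cuts of $G$ form a subspace of codimension at most $2g$ among the even sets of $G^*$. The same holds with $G$ and $G^*$ exchanged.
\item[(E2)] A simple graph on $n\geq 3$ vertices has at most $3n-6+6g$ edges, and at most $2n-4+4g$ if it is bipartite.
\item[(E3)] Given an $n$-vertex graph with nonnegative vertex weights, one can find in polynomial time $O(\sqrt n)$ vertices whose removal leaves two sides, with no edge between them, each of at most $2/3$ of the total weight~\cite{GHT84}. Hence the treewidth is $O(\sqrt n)$.
\end{enumerate}
To {\em expand} an embedded graph, replace each vertex of degree $d\geq 2$ by a path on $d$ vertices and attach the $d$ edge ends to them in cyclic order. This preserves the faces and the genus, and the result has maximum degree three.

\section{Reduction to polylogarithmic width}\label{sec:width}

A {\em hierarchy} is a rooted tree of vertex sets, called {\em clusters}, with the following properties. The root is $V$. Each non-leaf cluster is partitioned by its at most two children. Each leaf has at most two vertices. For every cluster $P$, all edges of $\delta(P)$ are red and have cost zero. The {\em depth} $\Delta$ is the number of levels, and the {\em width} $w$ is the maximum of $|\delta(P)|$.

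\begin{theorem}\label{thm:width}
Given a normal instance of genus at most $g$, we can compute in time $\poly(N,t)$ a list of normal instances of genus at most $g$. Each has at most $3m$ edges and comes with a hierarchy of depth $O(\log m)$ and width $\lambda^{O(1)}$. Their plans give plans of $G$ with the same value, and one of them has optimum at least $(1-\epsilon)\opt$.
\end{theorem}

Walk once around the red tree in the embedding. Write down a red edge whenever the walk runs along one of its sides, and a blue edge whenever the walk crosses one of its ends. The result is a cyclic word, the {\em tour}, in which every edge has two letters. The walk passes each corner of the embedding once, and the letters just before and after a corner are the two edges that form it. Contracting a red edge or deleting a blue edge erases its two letters and leaves the rest of the tour unchanged.

\begin{claim}\label{clm:tour}
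Given positive edge weights $\omega$ and $\rho\in(0,1)$, we can find in polynomial time a set $D\subseteq E$ with $\omega(D)\leq\rho\,\omega(E)$ and a recursive bipartition of $E\setminus D$ into single edges, of depth $O(\log m)$. After the letters of $D$ are erased, the letters of each set in the recursion form $O(\rho^{-2}\log^3m)$ intervals of the tour.
\end{claim}
\begin{proof}
Let $K$ be a sufficiently large multiple of $\rho^{-2}\log^2m$. We split an edge set $A$, starting with $A=E$. If $|A|\leq K$, halve it arbitrarily; all its subsets occupy at most $2K$ intervals.

Otherwise restrict the tour to the letters of $A$, and give each letter the weight of its edge. Greedily cut this word into $O(K)$ arcs, each of which is a single letter or has at most $2|A|/K$ letters and weight at most $2\omega(A)/K$. Call an edge {\em heavy} if its weight exceeds $2\omega(A)/K$. Each letter of a heavy edge is an arc by itself.

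Form a graph on the arcs, in which each edge of $A$ joins the arcs holding its two letters. This graph has genus at most $g$. Indeed, draw the walk as a closed curve around the red tree, draw each red edge as a short chord across itself, keep the blue edges outside the curve, and contract the arcs. By (E3), there are $O(\sqrt K)$ separator arcs whose removal leaves two sides, each with at most $2/3$ of the letters.

An edge with no letter in a separator arc belongs to one of the sides. An edge with a letter in a separator arc is put into $D$, unless it is heavy, in which case it joins the first side. This adds weight $O(\omega(A)/\sqrt K)$ to $D$. Each side has at most $\frac23|A|+O(\sqrt K)\leq\frac34|A|$ edges, and we recurse on both.

The depth is $O(\log m)$, so $\omega(D)=O(\omega(E)\log m/\sqrt K)\leq\rho\,\omega(E)$. The surviving letters of an arc all go to the same side. Hence each level adds $O(K)$ intervals, and erasing letters adds none.
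\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $\rho=\epsilon/(3(2+\ln m))$. Starting from unit weights, apply the claim $T=\lceil\rho^{-1}\log_2m\rceil$ times, and double the weights of the edges in $D$ after each round. If an edge is in $D$ in $a$ rounds, then $2^a\leq m(1+\rho)^T$, so $a\leq 3\rho T$.

For each round form an instance by contracting the red edges of $D$ and deleting its blue edges. By Lemma~\ref{lem:minor} and~\eqref{eq:single}, the average loss is at most $3\rho(\opt+c(R))\leq\epsilon\,\opt$. Make each instance normal again. This only contracts red edges, so it only erases letters.

Finally, expand the graph, making the new path edges red with cost zero. The cut of a sale cannot contain such an edge, so the plans are unchanged and the instance remains normal. To each set $A$ of the recursion associate the cluster formed by the ends of its surviving edges. An edge leaving this cluster is a path edge. It corresponds to a corner between a letter in $A$ and a letter outside $A$. So the width is at most twice the number of intervals.
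\end{proof}

We run the rest of the algorithm on every instance in the list. From now on $G$ is one of them, and $m$, $\lambda$, $c_{\max}$ and $\opt$ refer to it.

\section{Near-optimal plans with simple cuts}\label{sec:simple}

Let $\gamma=1+\epsilon^2$. We use the prices $\cP=\{c_{\max}\gamma^{-i}:0\leq i<L\}$, where $L=\lambda^{O(1)}$ is chosen so that the smallest of them is below $\gamma^{-2t}\epsilon c_{\max}/m$.

Two sales are {\em compatible} if they form a plan and, in addition, either their sets are disjoint, or one has a strictly smaller price and its set is a proper subset of the other set. A plan is {\em laminar} if its sales are pairwise compatible and each of its sets induces a connected subgraph.

\begin{theorem}\label{thm:simple}
In time $\poly(N,t)$ we can list a family of edge sets, called {\em links}, each connected in $G^*$, such that:
\begin{enumerate}
\item[(a)] The links have $O(Lh^2)$ distinct intersections with any set of $h\geq 1$ edges.
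\item[(b)] There is a laminar plan of value at least $(1-5\epsilon)\opt$, with prices in $\cP$, in which every cut is a union of at most $q=(48g+88)t^2$ links.
\end{enumerate}
\end{theorem}

\paragraph{Edge lengths:} For $\emptyset\neq X\subsetneq V$, let $\pi(X)$ be the least red cost in $\delta(X)$. Let $\mu$ be an optimal solution of
\[
\min\ \mu(E)\qquad\text{s.t.}\qquad \mu(\delta(X))\geq\pi(X)\ \text{ for all }X,\qquad \mu\geq0,\qquad \mu=0\text{ on }R .
\]
The program is feasible because the instance is normal. It is solvable in polynomial time: to separate, for each red cost $x$ contract the red edges cheaper than $x$ and compare the minimum cut with $x$.

\begin{lemma}\label{lem:mu}
$\mu(E)\leq4\,\opt$.
\end{lemma}
\begin{proof}
By duality there are numbers $y_X\geq0$, for the sets with $\pi(X)>0$, such that $\sum_Xy_X\pi(X)=\mu(E)$ and $\sum_{X:e\in\delta(X)}y_X\leq1$ for every blue edge $e$. Fix a blue edge $e_X\in\delta(X)$ for each such set. Pick each $X$ independently with probability $y_X/2$. Keep a picked set $X$ if $e_X$ is in the cut of no other picked set, which has conditional probability at least $1/2$. The sales $(X,e_X,\pi(X))$ of the kept sets form a plan of expected value at least $\mu(E)/4$.
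\end{proof}

\paragraph{Links:} For $x\in\cP$, a path of $G^*$ is {\em $x$-short} if it has no red edge cheaper than $x$ and its $\mu$-length is less than $x/2$. A link is a single edge or an $x$-short path for some $x\in\cP$.

\begin{proof}[Proof of Theorem~\ref{thm:simple}(a)]
The symmetric difference of two distinct $x$-short paths cannot be a cut of $G$, since this cut would violate its constraint. If the paths have the same ends, their difference is even in $G^*$. So by (E1) there are at most $4^g$ $x$-short paths between two given vertices. Subpaths of $x$-short paths are $x$-short, so we can list all links by extending paths edge by edge.

Now fix $h$ edges. Trim a short path so that it begins and ends with one of them. This does not change the intersection, and there are at most $4^gL(2h)^2$ trimmed paths. Single edges and the empty set add at most $h+1$ intersections.
\end{proof}

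\begin{proof}[Proof of Theorem~\ref{thm:simple}(b)]
Take the tree $M$ and the optimal plan from Lemma~\ref{lem:plan}, and root $M$. Let $F$ be the set of edges sold at a price of at least $\epsilon c_{\max}/m$. By~\eqref{eq:single} the others earn at most $\epsilon\,\opt$. Round the price of each $e\in F$ down to a number $x(e)$ of the form $c_{\max}\gamma^{-it}$, called its {\em class}.

For each class $x$ that occurs, let $F_x=\{e\in F:x(e)\geq x\}$, and let $W_x$ be the set of edges of $G$ that join different components of $M-F_x$. A red edge of $W_x$ is in the fundamental cut of an edge of $F_x$, so it costs at least $x$. For $e\in F$, let $X_e$ be the component of $M-F_{x(e)}$ directly below $e$. These sets are connected and distinct. If two of them meet, then their classes differ, and the one of smaller class is contained in the other.

\medskip\noindent{\em Breaking ties.} Count the edges of class $x(e)$ on the path from the root down to $e$, add a common offset, and let $d(e)\in\{0,\dots,t-1\}$ be the result modulo $t$. Drop the edges with $d(e)=0$. For some offset this loses at most $\epsilon\,\opt$. Give each remaining edge the sale $(X_e,\,e,\,x(e)\gamma^{d(e)-t})$. Its price is in $\cP$ and is at least $\gamma^{-2t}\geq1-2\epsilon$ times the original price.

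A larger class always gives a larger price. Suppose that another remaining edge $e'$ lies in $\delta(X_e)$. Then $e'\in F_{x(e)}$, and $e'$ hangs directly below $X_e$. So either its class is larger, or it has the same class and $d(e')=d(e)+1$. In both cases its price is larger. We thus have a laminar plan of value at least $(1-4\epsilon)\opt$.

\medskip\noindent{\em Counting links.} View $W_x$ as a subgraph of $G^*$. It is a union of cuts of $G$, so it has no vertex of degree one. The cuts contained in $W_x$ form a space of dimension $|F_x|$. By (E1), the cycle rank of $W_x$ is at most $|F_x|+2g\leq(2g+1)|F_x|$.

Break $W_x$ at its vertices of degree at least three into paths and cycles, called {\em threads}. A graph with no vertex of degree one has at most three times as many threads as its cycle rank. Every even subset of $W_x$ is a union of threads. In particular, the cut of each component of $M-F_x$ is such a union, and each thread is used by two components.

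For $f\in W_x$, let $\beta(f)$ be the largest class $y$ with $f\in W_y$. For $y\geq x$ the set $W_y$ is a union of cuts inside $W_x$, so $\beta$ is constant on every thread. A thread with value $\beta$ and $\mu$-length $a$ is a union of at most $2+4a/\beta$ links. To see this, split off one edge if the thread is a cycle. Then repeatedly take the longest $\beta$-short initial segment, or a single edge if there is none. Two consecutive pieces have total length at least $\beta/2$.

Let $k(e)$ be the least number of links whose union is $\delta(X_e)$. The classes up to $y$ sum to at most $2ty$, because $\gamma^t\geq1+\epsilon$. Therefore
\begin{align*}
\sum_{e\in F}x(e)k(e)&\leq\sum_x2x\Big(6(2g+1)|F_x|+4\sum_{f\in W_x}\frac{\mu(f)}{\beta(f)}\Big)\\
&\leq4t\big(6(2g+1)\opt+4\mu(E)\big)\ \leq\ (48g+88)\,t\,\opt,
\end{align*}
by Lemma~\ref{lem:mu}. Dropping the sales with $k(e)>q$ loses at most $\epsilon\,\opt$.
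\end{proof}

\section{Separators for laminar families}\label{sec:sep}

In this section $H$ is a connected embedded graph of genus at most $g$, with maximum degree three and at most $h\geq2$ edges. Its vertices are partitioned into {\em groups}. For a family $\cS$ of vertex sets, put $U(\cS)=\bigcup_{Y\in\cS}\delta(Y)$.

An {\em $(\ell,r)$-family} is a nonempty family $\cL$ of distinct connected vertex sets, any two nested or disjoint, such that every vertex is in at most $\ell$ members. Each member $X$ has a positive weight and a distinguished edge $e_X\in\delta(X)$, and $\delta(X)$ has at most $r$ components as a subgraph of $H^*$.

\begin{theorem}\label{thm:sep}
For all $\ell,r\geq 1$ and $\theta\in(0,1/2)$ there is an integer $s=(\ell r\theta^{-1}\log_2 h)^{O(1)}$ with the following property. From $H$, the groups, and a family $\cS$ with $U(\cS)\neq\emptyset$, we can compute in time $h^{O(s)}$ a list $\Phi(\cS)$ of partitions of $V(H)$. Each part of each partition is contained in, or disjoint from, each member of $\cS$. For every $(\ell,r)$-family $\cL$ of total weight $W$ there are $\cS\subseteq\cL$ with $1\leq|\cS|\leq s$ and $\Pi\in\Phi(\cS)$ such that:
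\begin{enumerate}
\item[(a)] Each part of $\Pi$ contains at most $|\cL|/2$ members of $\cL\setminus\cS$.
\item[(b)] Call $X\in\cL\setminus\cS$ {\em broken} if it meets two parts, or if $e_X$ joins two parts and is not in $U(\cS)$. The broken members weigh at most $\theta W$.
\item[(c)] For all but at most $s$ groups $P$, each component of $H[P]-U(\cS)$ is inside one part.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an edge {\em inner} if its ends in $H$ are in the same group, and {\em outer} otherwise. Order the edges with the outer ones first. Let $Z$ be the spanning tree of $H^*$ built greedily in this order.

\medskip\noindent{\em The list.} Given $\cS$, write $U=U(\cS)$. Obtain $H^\circ$ from $H^*$ by identifying all vertices incident with $U$ into one root. The edges of $U$ become loops. Let $Z^\circ$ be the greedy spanning tree of $H^\circ$ for the same order. An edge rejected for $Z$ is also rejected for $Z^\circ$, so $Z^\circ\subseteq Z$. Let $J$ be the spanning subgraph $H-U-Z^\circ$ of $H$. The list $\Phi(\cS)$ contains, for each set $D$ of at most $s$ edges of $J$, the partition into components of $J-D$. As $J$ avoids $U$, no part meets both a member of $\cS$ and its complement.

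We use the following parity fact twice. A cut of $H$ is even in $H^*$, hence in $H^\circ$. So it meets each fundamental cut of $Z^\circ$ in $H^\circ$ in an even number of edges.

\medskip\noindent{\em Proof of (c).} We claim that the ends of any inner edge $f\notin U$ are joined by inner edges of $J$. We may assume $f\in Z^\circ$. Let $K$ be the set of vertices that one end of $f$ reaches along inner edges of $J$, and suppose $f\in\delta(K)$. Every edge of $\delta(K)$ is outer, or in $U$, or in $Z^\circ$. The fundamental cut of $f$ contains no loop and no other edge of $Z^\circ$. It contains no outer edge either, since those precede $f$ in the greedy order. So it meets $\delta(K)$ only in $f$, contradicting parity. It follows that (c) can fail only for groups that contain an edge of $D$.

\medskip\noindent{\em The choice of $\cS$.} Let $\eta\in(0,1)$ be fixed below. Say that $X\in\cL$ {\em touches} a path of $Z$ if $\delta(X)$ and the path have a common vertex in $H^*$. A path is {\em heavy} if the members touching it weigh more than $\eta W$. There are at most $(h+1)^2$ paths, counting single vertices. Draw $O(\eta^{-1}\log h)$ members independently, in proportion to their weights. With positive probability every heavy path is touched by a drawn member; fix such a draw. Add all members of weight at least $\eta W$. Then add all members that contain a member already chosen. The result is $\cS$, and $|\cS|=O(\ell\eta^{-1}\log h)$.

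\medskip\noindent{\em The choice of $D$ and proof of (a).} The spanning subgraph $U\cup Z^\circ$ of $H^*$ has at most $r|\cS|$ components. So the cuts of $H^*$ contained in $J$ form a space of dimension less than $r|\cS|$. By (E1), $J$ has cycle rank at most $r|\cS|+2g$. Repeatedly removing vertices of degree at most one and suppressing vertices of degree two leaves $O(r|\cS|)$ vertices. By (E3), $J$ therefore has treewidth $O(\sqrt{r|\cS|})$.

Place a token on one vertex of each member of $\cL\setminus\cS$. Some bag of a tree decomposition of this width leaves only components with at most half of the tokens. Let $D$ consist of the edges of $J$ incident with this bag, so $|D|=O(\sqrt{r|\cS|})$. A vertex of the bag becomes a part by itself and contains at most one member. Since $|\cL|\geq2$ whenever $\cL\neq\cS$, property (a) follows.

\medskip\noindent{\em Proof of (b).} A {\em spoke} is the path of $Z^\circ$ from an end, in $H^\circ$, of an edge of $D$ to the root. There are at most $2|D|$ spokes. The non-root vertices of a spoke form a path of $Z$ that no member of $\cS$ touches. So the members touching this path weigh at most $\eta W$.

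Every edge $f\notin U\cup D$ that joins two parts is on a spoke. Indeed, $f\in Z^\circ$, and $f\in\delta(C)$ for a part $C$. By parity, the fundamental cut of $f$ contains another edge of $\delta(C)$. That edge is in neither $U$ nor $Z^\circ$, so it is in $D$, and one of its ends is below $f$.

Let $X$ be broken. Each member of $\cS$ contains $X$ or is disjoint from it, so no edge of $H[X]$ is in $U$. Hence some edge $f\notin U$, which is either $e_X$ or an edge of $H[X]$, joins two parts. We claim that $X$ touches the non-root portion of a spoke or contains an end of an edge of $D$. This is clear if $f\in D$.

Otherwise $f$ is on a spoke. Suppose that $X$ does not touch its non-root portion. Then $f\notin\delta(X)$, so $f$ is an edge of $H[X]$. Each non-root vertex of the spoke is a face of $H$ whose boundary has no edge of $\delta(X)$, so this boundary is entirely inside or entirely outside $X$. One of these faces has $f$ on its boundary, and consecutive faces share an edge. Thus all these boundaries are inside $X$. The first of them includes an edge of $D$, which proves the claim.

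Each member outside $\cS$ weighs less than $\eta W$. So the broken members weigh at most
\[
2|D|\eta W+2|D|\ell\eta W=O\big(\ell^{3/2}\sqrt{r\eta\log h}\big)\,W .
\]
Take $\eta$ to be a small multiple of $\theta^2/(\ell^3r\log_2 h)$, and take $s$ to bound $|\cS|$ and $|D|$.
\end{proof}

\section{The approximation scheme on bounded genus graphs}\label{sec:alg}

Recall that $G$ has a hierarchy of depth $\Delta=O(\log m)$ and width $w=\lambda^{O(1)}$, where we take $w\geq 1$. Set
\[
\tau=\lceil2t\Delta wL^2(1+\ln m)\rceil=\lambda^{O(1)}\qquad\text{and}\qquad\Gamma=\lambda^{\kappa},
\]
where $\kappa$ is a constant positive integer fixed in~\eqref{eq:gap} below.

\subsection{Bands and cells}

The algorithm tries every offset $\sigma\in\{0,\dots,t-1\}$. Put $b_j=c_{\max}\Gamma^{\sigma-(j-1)t}$ and $a_j=\Gamma b_{j+1}$. For $1\leq j\leq L$, {\em band $j$} consists of the prices of $\cP$ in $(a_j,b_j]$. Thus later bands are cheaper, and consecutive bands are separated by a factor of $\Gamma$.

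For a cluster $P$ and $1\leq j\leq L+1$, define
\[
\load_j(P)=\sum_{r\in R\text{ inside }P}\min\{c(r)/b_j,\,1\}.
\]
A {\em $j$-cell} is a maximal cluster with $\load_j(P)\leq\tau$. Leaves have load at most one, so the $j$-cells partition $V$. Since $\load_j\leq\load_{j+1}$, the $(j+1)$-cells refine the $j$-cells.

Each level of the hierarchy has at most $\load_j(P)/\tau$ subclusters of a cluster $P$ with load above $\tau$. Hence, if $P$ is divided into several $j$-cells, their number is at most
\begin{equation}\label{eq:cells}
2\Delta\load_j(P)/\tau .
\end{equation}

\begin{lemma}\label{lem:target}
For some $\sigma$ there is a laminar plan $\cO$ of value at least $(1-7\epsilon)\opt$ in which every cut is a union of at most $q$ links, every price is in a band, and every sale of band $j$ lies in a $j$-cell.
\end{lemma}
\begin{proof}
Start with the plan from Theorem~\ref{thm:simple}. All prices are in $(b_{L+1},b_1]$, and each falls outside the bands for at most one $\sigma$. So for some $\sigma$, dropping the sales outside the bands loses at most $\epsilon\,\opt$.

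Blue edges never leave a cluster. So if a sale of band $j$ does not lie in a $j$-cell, its set contains both ends of an edge between two $j$-cells. By~\eqref{eq:cells} there are at most $2\Delta w\,c(R)/(\tau b_j)$ such edges. The sales whose sets contain a given vertex have distinct prices, so those in band $j$ have value at most $Lb_j$. Summing over the bands and using~\eqref{eq:single}, the sales to be dropped have value at most $2\Delta wL^2c(R)/\tau\leq\epsilon\,\opt$.
\end{proof}

\begin{lemma}\label{lem:cell}
In any plan, the sales of price at most $b_j$ that lie in a given $j$-cell $P$ have value at most $\tau b_j$.
\end{lemma}
\begin{proof}
The cuts of a plan are linearly independent over $\mathbb{F}_2$: in any nonempty subfamily, the edge of a cheapest sale is in exactly one cut. Every nonempty cut has a red edge, so their restrictions to $R$ are independent too. The cut of a sale in $P$ with price at least $x>0$ uses only red edges inside $P$ of cost at least $x$. So there are no more such sales than such edges. Integrating over $x\in(0,b_j]$ bounds the value by $b_j\load_j(P)$.
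\end{proof}

\subsection{Algorithm}

\paragraph{Local graphs:} Fix $j\leq L$ and a $j$-cell $P$. Mark the red edges inside $P$ that cost more than $a_j$, and all edges that leave a $(j+1)$-cell contained in $P$. There are at most $\tau\Gamma^t$ edges of the first kind. Since $\load_{j+1}(P)\leq\Gamma^t\tau$, there are at most $2\Delta w\Gamma^t$ of the second kind, by~\eqref{eq:cells}.

The components of the unmarked red edges are called {\em nodes}. Each node is inside a $(j+1)$-cell of $P$ or disjoint from $P$. Contract the unmarked red edges and delete all loops. From each class of parallel edges keep one, a blue one if possible. Call this graph $H_0$, and let $H$ be its expansion. By (E2), $H$ has at most $h=\lambda^{O(1)}\Gamma^t$ vertices and edges.

We regard a union of nodes as a vertex set of each of $G$, $H_0$ and $H$. The groups of $H$ are the $(j+1)$-cells in $P$ and the set $V\setminus P$.

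\paragraph{Parameters:} A band has at most $\ell=O(t^3\log\Gamma)$ prices. Put $r=q+g$, $d_0=\lceil\log_2h\rceil+2$ and $\theta=\epsilon/d_0$. Let $s$ be given by Theorem~\ref{thm:sep}. Then $s=(\kappa t\log_2\lambda)^{O(1)}$, with an exponent independent of $\kappa$. So we can fix the constant $\kappa$ such that
\begin{equation}\label{eq:gap}
\Gamma\geq t\,\tau\,(s+4g+2).
\end{equation}

\paragraph{The table:} Let $\cQ(j,P)$ be the family of all components of all graphs obtained from $H_0[P]$ by deleting the edges of at most $3q$ links. By Theorem~\ref{thm:simple}(a), it has $(Lh)^{O(q)}$ members, and we can list them by combining the distinct intersections of links with $E(H_0)$.

For $j=L,L-1,\dots,1$, each $j$-cell $P$ and each $Q\in\cQ(j,P)$, we compute a set of sales $\Tab(j,Q)$. All entries with index $L+1$ are empty. The output is the union of $\Tab(1,Q)$ over the components $Q$ of the subgraphs induced by the $1$-cells.

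The {\em candidates} for $(j,Q)$ are the sales $(X,e,p)$ of $G$ that lie in $Q$ and have $X\in\cQ(j,P)$, $e\in E(H_0)$ and $p$ in band $j$. For a set $\cS$ of candidates, $U(\cS)$ and $\Phi(\cS)$ refer to the family of their vertex sets in $H$. We use two procedures, in which $A\subseteq V(H)$ and $\cC$ is a set of candidates whose vertex sets are inside $A$.

\medskip\noindent$\Fill(A)$: Let $\bar A$ be the union of the nodes entirely inside $A$. Return the union of $\Tab(j+1,Q')$ over all $(j+1)$-cells $P'\subseteq P$ and all components $Q'$ of $G[\bar A\cap P']$ that have a table entry.

\medskip\noindent$\Solve(A,\cC,d)$: Return the most valuable of the following sets of sales.
\begin{enumerate}
\item The set $\Fill(A)$.
\item If $d>0$, then for each pairwise compatible $\cS\subseteq\cC$ with $1\leq|\cS|\leq s$ and each $\Pi\in\Phi(\cS)$, the set
\[
\cS\ \cup\ \bigcup_{C\in\Pi}\Solve(A\cap C,\ \cC_C,\ d-1).
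\]
Here $\cC_C$ consists of the sales $(X,e,p)\in\cC\setminus\cS$ that are compatible with all of $\cS$, have $X\subseteq C$, and have $e$ either in $H[C]$ or in $U(\cS)$.
\end{enumerate}
We set $\Tab(j,Q)=\Solve(Q,\cC,d_0)$, where $\cC$ is the set of all candidates for $(j,Q)$.

\subsection{Analysis}

A {\em run} is a tree of recursive calls of $\Solve$ obtained by selecting one option in each call. Its leaves use $\Fill$, and their sets $A$ are pairwise disjoint. The entry $\Tab(j,Q)$ is the result of a best run. Every run has the following property.
\begin{enumerate}
\item[$(*)$] The set $A$ of a leaf is contained in, or disjoint from, the vertex set of each candidate selected in the run.
\end{enumerate}
For a candidate selected at an ancestor of the leaf, this is a property of the partitions in $\Phi(\cS)$. Any other selected candidate was passed to a different part at some call, so its vertex set is disjoint from $A$.

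\begin{lemma}\label{lem:feasible}
$\Tab(j,Q)$ is a plan whose sales lie in $Q$ and belong to bands $j,\dots,L$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The entries used by $\Fill$ in a run lie in disjoint subsets of $Q$, so together they form a plan. Their prices are below band $j$, and by $(*)$ none of their edges is in the cut of a selected candidate.

It remains to compare two selected candidates $(X,e,p)$ and $(X',e',p')$ with $p'\leq p$. If they are selected in the same call, or one call is an ancestor of the other, they are compatible. Otherwise some call, with choices $\cS$ and $\Pi$, passes them to different parts $C\supseteq X$ and $C'\supseteq X'$.

Suppose $e'\in\delta(X)$. Then $e'$ joins $C$ and $C'$, so $e'\in\delta(Y)$ for some sale $(Y,f,y)\in\cS$. Compatibility gives $y<p'\leq p$. One end of $e'$ is in $Y$, so $Y$ contains $C$ or $C'$, and hence $X$ or $X'$. Compatibility now gives $p<y$ or $p'<y$, a contradiction.
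\end{proof}

Fix $\sigma$ and $\cO$ as in Lemma~\ref{lem:target}. A {\em $j$-fragment} is a component of
\[
G\big[(P\cap X_0)\setminus(X_1\cup X_2)\big],
\]
where $P$ is a $j$-cell, $X_1\cap X_2=\emptyset$, and each $X_i$ is the set of a sale of $\cO$ in a band before $j$. We also allow $X_0=V$, $X_1=\emptyset$ and $X_2=\emptyset$.

A $j$-fragment is a component of $G[P]$ with the three cuts $\delta(X_i)$ deleted. These cuts consist of at most $3q$ links. For $j\leq L$, their red edges inside $P$ are marked, so they split no node in $P$. Therefore the fragment belongs to $\cQ(j,P)$. Let $\cO_j(Q)$ be the set of sales of $\cO$ in bands $j,\dots,L$ that lie in $Q$.

\begin{lemma}\label{lem:value}
Every $j$-fragment $Q$ satisfies $\val(\Tab(j,Q))\geq(1-2\epsilon)\val(\cO_j(Q))$.
\end{lemma}
\begin{proof}
We use downward induction; the case $j=L+1$ is trivial. Let $Q$ be defined by $P,X_0,X_1,X_2$, and let $\cL$ be the set of sales of $\cO$ in band $j$ that lie in $Q$. We exhibit a good run.

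\medskip\noindent{\em Step 1: the sales of band $j$.} The set $X$ of a sale in $\cL$ is a union of nodes and belongs to $\cQ(j,P)$. Replace the edge of the sale by the blue edge of $H_0$ that joins the same two nodes. This preserves compatibility within $\cL$, and all sales of $\cL$ are now candidates.

The cut $\delta(X)$ has at most $q$ components in $G^*$. Consider the passage from $G$ to $H$. The contractions are outside $\delta(X)$, and like the expansion they preserve the faces. Deleting a loop or a parallel edge either merges two faces, which adds no component, or splits one face and lowers the genus, which adds at most one. So $\delta(X)$ has at most $q+g=r$ components in $H^*$. Thus every nonempty subset of $\cL$, weighted by prices, is an $(\ell,r)$-family in $H$.

Each call of the run receives a subset of $\cL$, and the first call receives all of it. A call that receives nothing uses $\Fill$. Any other call selects the $\cS$ and $\Pi$ that Theorem~\ref{thm:sep} gives for its subset, and discards the broken members. Each remaining member outside $\cS$ belongs to $\cC_C$ for the part $C$ containing it, and is passed to that part.

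A family of distinct nonempty sets on at most $h$ vertices, any two nested or disjoint, has fewer than $2h$ members. So by property (a), calls with $d=0$ receive nothing. By (b), the calls at one depth discard value at most $\theta\val(\cL)$. The set $\cK$ of selected sales therefore satisfies
\begin{equation}\label{eq:kept}
\val(\cK)\geq(1-\epsilon)\val(\cL).
\end{equation}

\medskip\noindent{\em Step 2: the pieces left for later bands.} Identify the sales of $\cK$ with their vertex sets. A {\em piece} is a component of $G[Q\cap P']-\bigcup_{Y\in\cK}\delta(Y)$, where $P'$ is a $(j+1)$-cell. Pieces are unions of nodes. Each sale of $\cO_{j+1}(Q)$ lies in a single piece. Indeed, it lies in a $(j+1)$-cell, its set is connected and is inside or outside each $Y\in\cK$, and its edge is not in $\delta(Y)$.

At most $|\cK|$ calls use a partition. By (c), at most $s|\cK|$ of the $(j+1)$-cells are exceptional for any of them. A piece $Q'$ in any other cell $P'$ is never split, so it is inside the set $A$ of a leaf. By $(*)$ it is a component of $G[\bar A\cap P']$. If it is also a $(j+1)$-fragment, then $\Fill$ collects $\Tab(j+1,Q')$.

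\medskip\noindent{\em Step 3: almost all pieces are fragments.} The {\em parent} of a piece is the smallest member of $\cK$ containing it, or $X_0$ if there is none. The {\em children} of a member of $\cK$ are the maximal members properly inside it. The children of $X_0$ are the maximal members of $\cK$, together with those of $X_1,X_2$ that are nonempty. The children of one parent are connected and pairwise disjoint.

A piece $Q'\subseteq P'$ with parent $Y_0$ is a component of the graph obtained from $G[P'\cap Y_0]$ by removing all children of $Y_0$. It is still a component if we remove only the children adjacent to it. So a piece adjacent to at most two children of its parent is a $(j+1)$-fragment.

Suppose a parent has $z$ children, and $y>0$ of its pieces are each adjacent to at least three of them. Contracting these pieces and children gives a simple bipartite minor of $G$ with $y+z$ vertices and at least $3y$ edges. By (E2), and since $z\geq3$,
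\[
y\leq2z-4+4g\leq(4g+2)(z-2).
\]
Each member of $\cK$ is a child of one parent, and the only other children are $X_1$ and $X_2$. So at most $(4g+2)|\cK|$ pieces are not fragments.

\medskip\noindent{\em Step 4: accounting.} By Steps 2 and 3, the run collects the table entry of every piece, and the piece is a fragment, except in at most $(s+4g+2)|\cK|$ of the $(j+1)$-cells. By Lemma~\ref{lem:cell} and~\eqref{eq:gap}, the sales of $\cO_{j+1}(Q)$ in these cells have value at most
\[
(s+4g+2)\,|\cK|\,\tau b_{j+1}\ \leq\ \epsilon\,|\cK|\,a_j\ \leq\ \epsilon\val(\cK).
\]
Apply the induction hypothesis to the pieces in all other cells. With~\eqref{eq:kept}, the value of the run is at least
\[
\val(\cK)+(1-2\epsilon)\val(\cO_{j+1}(Q))-\epsilon\val(\cK)\ \geq\ (1-2\epsilon)\big(\val(\cL)+\val(\cO_{j+1}(Q))\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is a union of plans lying in disjoint vertex sets, by Lemma~\ref{lem:feasible}, so it is a plan. The components of the $1$-cells are $1$-fragments, and each sale of $\cO$ lies in one of them. By Lemma~\ref{lem:value}, the output has value at least $(1-2\epsilon)\val(\cO)$.

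Take the best output over all offsets $\sigma$ and all instances from Theorem~\ref{thm:width}. Its value is at least $(1-2\epsilon)(1-7\epsilon)(1-\epsilon)\geq1-10\epsilon$ times the optimum of the original instance. Lemma~\ref{lem:plan} turns it into prices.

For the running time, each pair $(j,P)$ has $(Lh)^{O(q)}$ table entries and $(Lh)^{O(q)}$ candidates. A call of $\Solve$ makes $(Lh)^{O(qs)}$ recursive calls, and the depth is $d_0$. Each of $q$, $s$, $d_0$ and $\log(Lh)$ is $(t\log\lambda)^{O(1)}$. Since $\log\lambda=O(\log t+\log\log m)$ and $xy\leq x^2+y^2$, the number of calls for each pair is
\[
2^{(t\log\lambda)^{O(1)}}\ \leq\ 2^{t^{O(1)}}\cdot2^{(\log\log m)^{O(1)}}\ =\ 2^{t^{O(1)}}m^{o(1)}.
\]
The number of pairs, the number of trials, and all remaining work contribute a factor of $\poly(N,t)$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Open Problems}

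The scheme of~\cite{CKLN12} for graph vertex pricing works on every class that excludes a fixed minor. Our proof relies on the embedding for the tour, the links and the separators, and we do not know whether Theorem~\ref{thm:main} extends to such classes. We have also made no attempt to optimize the dependence on $\epsilon$. It would be interesting to know whether time $2^{O(1/\epsilon)}\poly(N)$ suffices on planar graphs.

\end{document}
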